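# The Price of Decentralized Attribution Is a Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized attribution traces generated content to its user through one linear verifier per user, in place of a central classifier that compares all users. This paper asks how many users are lost by doing so. We consider error-free attribution of models that differ from a root model by output perturbations of norm at most $\varepsilon$. For every bounded, full-dimensional dataset, we show that the decentralized capacity is the square root of the centralized capacity, after a correction determined by the two thinnest directions of the data. The formula is exact up to a universal factor in $\varepsilon$. No constant depends on the dimension $d$, so the formula also applies when the number of users is far below $2^d$. We further show that perturbing each model along its own key can lose a factor of order $\log d$ in the number of identity bits, and never loses more.

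## 1 Introduction

A publisher who distributes copies of a generative model may need to determine which copy produced a given output. One solution is a central classifier trained on all copies [3]. The alternative proposed in [1] gives each user a key, which defines a linear verifier. That verifier must accept its own model and reject the authentic data and every other model.

The design rules of [1] are sufficient conditions. They ask for orthogonal or opposite keys, which allows at most $2d$ users. The conference version [2] admits some acute angles and leaves the number of available keys as an open packing problem. Neither version compares the protocol with the centralized one that it replaces.

**Problem formulation** Let $K\subset\mathbb R^d$, $d\ge2$, be the support of the authentic distribution, which is also the output distribution of the root model $G_0$. We assume that $K$ is compact and lies in no hyperplane. As in the output-perturbation model of [1], user $i$ receives $G_i=G_0+\delta_i$ with $\|\delta_i\|\le\varepsilon$. We set $\delta_0=0$ and call $\varepsilon$ the *budget*. The verifier of user $i$ is $\operatorname{sign}(\phi_i^Tx-b_i)$. Proposition 2 treats the restriction $b_i=0$ made in [1].

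The *width* of the data along $\phi$ is the norm $w(\phi)=\max_{x,x'\in K}\phi^T(x-x')$. Offsets that classify all supports correctly, with strict inequalities, exist exactly when

$$\phi_i^T(\delta_i-\delta_j)>w(\phi_i)\qquad(1\le i\le N,\ 0\le j\le N,\ j\ne i).\tag{1}$$

Up to an arbitrarily small change of budget, this says that the distinguishability and attributability of [1] both equal one. We compare two quantities.

- The *decentralized capacity* $N_{\rm dec}(\varepsilon)$ is the largest $N$ for which Eq. (1) can hold.
- The *centralized capacity* $N_{\rm cen}(\varepsilon)$ is the largest number of pairwise disjoint translates $\operatorname{conv}K+\delta$ with $\|\delta\|\le\varepsilon$.

The second quantity describes a registry that keeps a linear test for every pair of models. For convex $K$, no classifier separates more supports. Recentering one translate at the authentic data at most doubles the budget.

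Our question is: *For a given dataset and generation quality, how does the decentralized capacity depend on the centralized one?*

**Contributions**

1. We determine $N_{\rm dec}$ from $N_{\rm cen}$ for every dataset, up to a universal factor in the budget (Theorem 1).
2. We construct keys and perturbations that attain this capacity, and show that the square root persists for verifiers without offsets (Sec. 3 and Proposition 2).
3. We prove that the worst-case cost of moving each model along its key is a factor $\Theta(\log d)$ in $\log N$ (Theorem 2).

**Notations** $B$ is the Euclidean unit ball of the space under discussion, and $\|z\|_Q^2=z^TQz$. For a subspace $E$, $B_E=B\cap E$ and $\pi_E$ is the orthogonal projection. A set is *$\rho$-separated* if its pairwise distances exceed $\rho$. The largest size of such a subset of $T$ is $\mathcal M(T,\rho)$, and $\mathcal N(T,U)$ is the least number of translates of $U$ covering $T$. A *body* is a compact, convex, origin-symmetric set with nonempty interior. Its polar is $T^\circ$, and $h_T(x)=\max_{y\in T}y^Tx$. The letters $c,C$ denote positive universal constants that may change between occurrences.

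## 2 Capacity with and without a Central Classifier

### 2.1 A toy case

The square root is already visible when the data are equally wide in all directions (proof in Appendix A).

**Proposition 1.** *(Toy case) Let $K$ be a ball of diameter $w$, and let $a=\varepsilon/w\ge2$. Then*

$$a^d\le N_{\rm cen}(\varepsilon)\le(3a)^d,\qquad (a/2)^{(d-1)/2}\le N_{\rm dec}(\varepsilon)\le(5a)^{d/2}.$$

This is essentially the classical count of caps in polytope approximation [5]. Each model must be cut off from the others by a hyperplane, and a cap of depth $w$ on a sphere of radius $\varepsilon$ has radius about $\sqrt{\varepsilon w}$. For general data the sphere is no longer the right surface on which to place the models.

### 2.2 An arbitrary dataset

Let $v_1$ be a unit vector of least width, and let $v_2$ be a unit vector of least width in $v_1^\perp$. Write $w_j=w(v_j)$, and define

$$\Lambda(\varepsilon)=\min\Big\{1+\log\frac{w_2}{w_1},\ \frac{\varepsilon}{w_2}\Big\},\qquad \Psi(\varepsilon)=\sqrt{\frac{w_1\Lambda(\varepsilon)}{\varepsilon}\,N_{\rm cen}(\varepsilon)}.\tag{2}$$

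**Capacity** The main result is the following (proof in Appendix C).

**Theorem 1.** *There is a universal constant $C$ such that, for every $d\ge2$, every $K$ and every $\varepsilon\ge w_2$,*

$$N_{\rm dec}(\varepsilon)\le\Psi(C\varepsilon)\qquad\text{and}\qquad\Psi(\varepsilon)\le N_{\rm dec}(C\varepsilon).$$

*If $\varepsilon\le w_2/4$, then $N_{\rm dec}(\varepsilon)\le2$.*

**Remarks.** (1) *The best generation quality is determined.* For every $N\ge3$, the budget needed for $N$ users is within a universal factor of $\inf\{\varepsilon\ge w_2:\Psi(\varepsilon)\ge N\}$.

(2) *The thinnest direction is almost entirely spent.* A central classifier gains a factor $\varepsilon/w_1$ from it. Eq. (2) replaces this factor by $\Lambda$ before taking the square root. In particular, $N_{\rm dec}(\varepsilon)^2\le N_{\rm cen}(C\varepsilon)$.

(3) *Independence of the dimension matters.* Volume arguments in $\mathbb R^d$ lose a factor $C^d$, which for images exceeds any realistic number of users. The proof first reduces to a subspace whose dimension is at most proportional to a local entropy $k$ of the key set. Volume arguments there lose only $e^{Ck}$, and a constant increase of the budget recovers this loss.

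(4) *Parameter perturbations are covered to first order.* Suppose that the generator has constant Jacobian $J$, that $M=JJ^T$ is invertible, and that the constraint is $\|\Delta\theta\|\le\varepsilon$. Then Theorem 1 applies to $M^{-1/2}K$.

**Verifiers without offsets** Let $N_0\le N_{\rm dec}$ be the capacity when all $b_i=0$. The square root is still attained, up to a fixed power of $\varepsilon/w_1$ (proof in Appendix D).

**Proposition 2.** *Suppose that some data-compliant key $u$ satisfies $-\kappa\le u^Tx\le-1$ on $K$. Then, for $\varepsilon\ge w_1$,*

$$1+N_0(C\kappa\varepsilon)\ge c\,(w_1/\varepsilon)^{5/2}\sqrt{N_{\rm cen}(\varepsilon)}.$$

**Perturbing along the key** The output perturbations of [1, 2] have the form $\delta_i=\gamma_i\phi_i$ with $\gamma_i>0$. The gradient step $\Delta x=\gamma M\phi$ of [1] has the same form in the coordinates of Remark (4). Let $N_{\rm par}$ be the decentralized capacity under this restriction (proof in Appendix E).

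**Theorem 2.** *(i) For every $K$ and every $\varepsilon\ge w_2$,*

$$\log N_{\rm dec}(\varepsilon)\le C\log d\cdot\log N_{\rm par}(C\varepsilon).$$

*(ii) Let $K=\prod_{l=1}^d[0,\lambda^{-1/l}]$ and $\eta_d=\frac12\sum_{l=2}^d1/l$. For fixed $d$ and $\varepsilon$, as $\lambda\to\infty$,*

$$N_{\rm dec}(\varepsilon)=\lambda^{\eta_d+o(1)},\qquad N_{\rm par}(\varepsilon)\le\lambda^{1+o(1)}.$$

**Remarks.** Since $\eta_d\sim\frac12\log d$, the factor in (i) has the right order. The exponents in (ii) do not depend on $\varepsilon$, so no constant increase of the budget repairs the loss.

## 3 Implementation

The optimal design follows two rules: (R1) use the two thinnest directions to bend the set of models into convex position, and (R2) in the other directions, relate keys to perturbations through a positive definite matrix adapted to the data.

**Key generation.** Put $a_j=\varepsilon/w_j$, $\Lambda=\Lambda(\varepsilon)$ and $H=\{v_1,v_2\}^\perp$. Lemma 4 provides a positive definite matrix $Q$ on $H$ and a large set $Z\subset H$ with

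$$\|z\|\le C,\qquad w(Qz)\le C\varepsilon,\qquad\|z-z'\|_Q>1\quad(z\ne z').\tag{3}$$

Let $t$ range over the multiples of $(a_2\Lambda)^{-1/2}$ in $[0,1]$. For each pair $(t,z)$, set

$$\phi_{t,z}=Qz+a_2e^{\Lambda t}v_1+a_2v_2,\qquad x_{t,z}=z-\frac{e^{-\Lambda t}}{\Lambda}v_1-\Big(t+\frac{\|z\|_Q^2}{2a_2}\Big)v_2.\tag{4}$$

With $s=\Lambda(t'-t)$, expansion gives

$$\phi_{t,z}^T(x_{t,z}-x_{t',z'})=\frac12\|z-z'\|_Q^2+\frac{a_2}{\Lambda}\,(e^{-s}-1+s).\tag{5}$$

**Generative models.** One pair $(t_0,z_0)$ is reserved for the authentic data. Every other pair is a user, with perturbation $\delta_{t,z}=C'\varepsilon(x_{t,z}-x_{t_0,z_0})$ for a large universal $C'$. We prove that suitable $Q$ and $Z$ exist, but do not give an efficient algorithm for general $K$.

## 4 Examples

The following consequences are analytic. We report no experiments.

**What is the capacity for a given spectrum?** Let $K$ be an ellipsoid with axis lengths $\sigma_1\le\dots\le\sigma_d$. Up to a universal rescaling of $\varepsilon$, the usual volume estimate gives $N_{\rm cen}\approx\prod_l\max\{1,\varepsilon/\sigma_l\}$. In the same sense, for $\varepsilon\ge\sigma_2$,

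$$N_{\rm dec}\approx\sqrt{\Lambda}\,\prod_{l\ge2}\max\{1,\varepsilon/\sigma_l\}^{1/2}.$$

**Does a nearly constant pixel give unlimited capacity?** It does for a central classifier only. Take $K=[0,w_1]\times[0,w_2]$ and $\varepsilon\ge Cw_2$. As $w_1$ decreases from $w_2$ to zero, $N_{\rm cen}$ diverges. Meanwhile $N_{\rm dec}$ grows from order $\sqrt{\varepsilon/w_2}$ to order $\varepsilon/w_2$ and then saturates.

**Does the law hold for every quality norm?** No. By [11], for all $a,b\ge1$ there is a body $U$ with

$$\mathcal N(U,[-1,1]^d)>\mathcal N(B_1,U^\circ/a)^b,$$

where $B_1$ is the $\ell_1$ ball. Take $K=[0,1]^d$ and require $\delta_i\in\varepsilon U$. The left side is at most $N_{\rm cen}(1)$. At budget $a/2$, adding Eq. (1) for $(i,j)$ and $(j,i)$ shows that $\ell_1$-normalized keys satisfy $h_U(\phi_i-\phi_j)>2/a$. Hence $N_{\rm dec}(a/2)^b<N_{\rm cen}(1)$. For $a\ge2$, the analogue $\max_{B_1}h_U$ of $1/w_1$ is also at most $\mathcal N(B_1,U^\circ/a)$, so the correction in Eq. (2) cannot compensate.

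## 5 Related Work

**Capacity of attribution.** The protocol comes from [1, 2]. Li et al. [12] determine how many tokens a registry-holding decoder needs to identify one of $N$ users under distribution-preserving watermarks. Ren et al. [13] study the user capacity of multi-bit watermarks, and Luo and Ding [14] analyze watermarks that are nearly orthogonal to a low-dimensional data subspace. We know of no earlier comparison of $N_{\rm dec}$ with $N_{\rm cen}$ for a given dataset.

**Convexified packing.** The closest mathematical work is by Artstein, Milman, Szarek and Tomczak-Jaegermann [4]. They count sequences in which each point is far from the convex hull of its predecessors. Their final remarks introduce the unordered variant that corresponds to Eq. (1). For the ordered variant, they compare the logarithm of the count with that of the ordinary packing number, up to an unspecified factor. The comparison is stated for pairs of ellipsoids, for sets of bounded diameter in K-convex spaces, and for packings of exponential size. For the unordered variant in a Euclidean ball, with separation measured in any norm, Theorem 1 removes such hypotheses and identifies both the exponent and the correction term.

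**Polytope approximation.** The exponent $(d-1)/2$ is classical [5]. Arya, da Fonseca and Mount [7] and Naszódi, Nazarov and Ryabogin [6] count caps by pairing them with dual caps and using the volume product. Lemma 5 adapts their idea. Their bounds carry dimension-dependent factors.

**Metric entropy.** Our dimension reduction is a tool built on regular Milman ellipsoids [9], and we combine it with entropy duality [8]. The width estimate in Lemma 1 is a weak form of the geometric lemma of Milman and Szarek [10], obtained by Maurey's sampling method. The sumset steps follow Ruzsa's covering argument and the product constructions in [8].

## 6 Conclusion

For error-free attribution by output perturbations, one linear verifier per user retains half of the identity bits available to a central classifier. This holds for every dataset, after the correction in Eq. (2) and a universal change of budget. Reaching this capacity can require keys that are far from parallel to their perturbations. We have not optimized the constants, and we do not treat nonzero error rates or perturbations that depend on the content.

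## 7 Broader Impact

The upper bound tells a registry when a promised combination of quality and user count is impossible within this protocol. Bounded additive post-processing can be included by adding the noise set to $K$. The results give no protection against an adversary who estimates and removes a perturbation. Larger capacity also permits finer tracking of individuals, which a deployment must weigh against their privacy.

## A Proof of Proposition 1

Here and below we use two elementary facts. A maximal $\rho$-separated subset is a $\rho$-net. In an $n$-dimensional normed space, a $\rho$-separated subset of a ball of radius $R$ has at most $(1+2R/\rho)^n$ points.

*Proof.* We have $N_{\rm cen}=\mathcal M(aB,1)$, so the first two bounds follow by volume.

Lift a maximal $\sqrt{2/a}$-separated subset of the $(d-1)$-dimensional unit ball to a hemisphere. This gives at least $(a/2)^{(d-1)/2}$ unit keys, and $\delta_i=\varepsilon\phi_i$ satisfies Eq. (1).

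Conversely, take unit keys and put $x_i=\delta_i/\varepsilon$. Eq. (1) gives $(\phi_i-\phi_j)^T(x_i-x_j)>2/a$. The points $\phi_i+x_i\in2B$ are therefore $\sqrt{8/a}$-separated, so $N\le(1+\sqrt{2a})^d\le(5a)^{d/2}$. □

## B Useful lemmas

We use the following published results, in which $T\subset\mathbb R^n$ is a body.

**(F1)** [9, Ch. 7] There is a centered ellipsoid $\mathcal E$ such that $\mathcal N(T,t\mathcal E)$ and $\mathcal N(\mathcal E,tT)$ are at most $e^{Cn/t}$ for all $t\ge1$.

**(F2)** [8] For universal $\alpha,\beta\ge1$, we have $\mathcal N(B,\alpha T^\circ)^{1/\beta}\le\mathcal N(T,B)\le\mathcal N(B,T^\circ/\alpha)^\beta$.

**(F3)** By [15] and the Santaló inequality, $c^n\le\operatorname{vol}(T)\operatorname{vol}(T^\circ)/\operatorname{vol}(B)^2\le1$. By [16], $\operatorname{vol}(U-U)\le4^n\operatorname{vol}(U)$ for compact convex $U\subset\mathbb R^n$.

**(F4)** [17, Thm. 9.1.1] Let $\Gamma$ have $n$ rows and independent centered Gaussian entries of variance $1/n$. For bounded $U$ and a standard Gaussian vector $g$,

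$$\mathbb E\sup_{y\in U}\big|\|\Gamma y\|-\|y\|\big|\le Cn^{-1/2}\,\mathbb E\sup_{y\in U}|g^Ty|.$$

Lemmas 1–3 reduce the dimension, Lemma 4 constructs keys, and Lemma 5 counts them. Volume in dimension zero equals one.

**Lemma 1.** *Let $T\subset RB$ be a body with $\mathcal M(T,1)\le e^m$, where $R,m\ge1$. Let $\mu$ be a finitely supported probability measure on $T$, and let $t\ge1$. Some subspace $F$ with $\dim F\le Cm$ satisfies*

$$\mu(F+Ct^2\sqrt R\,B)\ge\tfrac18e^{-Cm/t}.$$

*Proof.* Let $S$ be a maximal 1-separated subset of $T$. After moving each atom by at most 1, we may assume that $\mu$ is supported on $S$. Put $T'=\operatorname{conv}(\pm S)$ and $r=\sqrt R$.

*Step 1: a width estimate.* Write $y\in T'\cap rB$ as the mean of a random element of $\pm S$. Let $\bar y$ be the average of $\lceil R\rceil$ independent copies, so that $\mathbb E\|\bar y\|^2\le2r^2$. There are at most $(2e^m)^{\lceil R\rceil}$ possible averages, all in $T$. For each, fix $p(\bar y)\in S$ within distance 1. For every $g$, averaging over $\bar y$ gives

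$$|g^Ty|\le(\sqrt2r+1)\max_{p\in S\setminus\{0\}}\frac{|g^Tp|}{\|p\|}+\max_{\bar y}|g^T(\bar y-p(\bar y))|.$$

The standard bound on Gaussian maxima yields $\mathbb E\sup_{y\in T'\cap rB}|g^Ty|\le Cr\sqrt m$.

Call $\Gamma$ *good* if $|\|\Gamma y\|-\|y\||\le r/2$ on $T'\cap rB$. By (F4), with $n=\lceil Cm\rceil$ rows this has probability at least $1/2$. Fix a good $\Gamma_0$. By convexity, $T'\cap\ker\Gamma_0\subset rB$.

*Step 2: one projection nearly determines another.* Let $\Gamma$ be good. The set $\{(\Gamma_0y,\Gamma y):y\in T'\}$ meets $W=\{0\}\times\mathbb R^n$ inside $\frac32rB$. Thicken it slightly to a body $\tilde T$ with $\tilde T\cap W\subset2rB$, and take its ellipsoid $\mathcal E$ from (F1).

Project onto $W$ orthogonally for the inner product of $\mathcal E$. This map has the form $(u,v)\mapsto v-\Theta u$ and sends $\mathcal E$ onto $\mathcal E\cap W$. Every translate of $t\tilde T$ meets $W$ in a set of diameter at most $4tr$. The two coverings in (F1) therefore cover the image of $\tilde T$ by $e^{Cn/t}$ sets of diameter at most $\rho=4t^2r$.

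Hence there is $S_\Gamma\subset S$ with $\mu(S_\Gamma)\ge\theta:=e^{-Cn/t}$ on which $\Gamma y$ is within $\rho$ of an affine function of $\Gamma_0y$.

*Step 3: prediction succeeds often.* Let $\Gamma$ be random, put $q=n+1$, and draw $y_1,\dots,y_{16q}$ from $\mu$, independently of each other and of $\Gamma$. For $j>8q$, fit an affine map from $\Gamma_0y_l$ to $\Gamma y_l$, $l<j$, by minimum-norm least squares. Let $\Omega_j$ be the event that this map predicts $\Gamma y_j$ within $4\rho$.

Condition on a good $\Gamma$ and on all samples lying in $S_\Gamma$. Consider the fit to the first $j$ samples, with residuals $e_l$ and leverages $h_l$ (the diagonal entries of its projection matrix). Then $\sum\|e_l\|^2\le j\rho^2$ and $\sum h_l\le q$. At least half of the indices thus have $\|e_l\|\le2\rho$ and $h_l\le1/2$. For these, the leave-one-out residual $e_l/(1-h_l)$ has norm at most $4\rho$.

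The later events depend on the first $j$ samples only through their multiset. By exchangeability, $\Omega_j$ has probability at least $1/2$ given all later events. Removing the conditioning,

$$\Pr\Big(\bigcap_{j>8q}\Omega_j\Big)\ge\tfrac12\theta^{16q}2^{-8q}\ge(\theta^2/4)^{8q}.\tag{6}$$

*Step 4: prediction forces flatness.* Let $p_*$ be the largest value of $\mu(F+D\rho B)$ over $\dim F\le16q$. Condition on $(y_l,\Gamma y_l)_{l<j}$. The distance $\Delta$ from $y_j$ to the span of the earlier samples is at most $D\rho$ with probability at most $p_*$.

Given also $y_j$, the prediction is fixed, while $\Gamma y_j$ is Gaussian with covariance $\Delta^2I/n$. If $\Delta>D\rho$, bounding its density by its maximum shows that $\Omega_j$ has probability at most $(7/D)^n$. Together with Eq. (6), this gives

$$p_*+(7/D)^n\ge\theta^2/4.$$

Since $\theta\ge e^{-Cn}$, a large universal $D$ yields $p_*\ge\theta^2/8$. □

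**Lemma 2.** *Let $L$ be a body and $k=\log\mathcal M(L\cap B,1/5)$. There are a subspace $E$ with $\dim E\le8k$ and a symmetric matrix $Q\succeq I$, equal to the identity on $E^\perp$, such that*

$$\mathcal N(L,C_1QB)\le e^{Ck},\qquad\operatorname{vol}(\pi_EL)\ge e^{-Ck}\det Q\,\operatorname{vol}(B_E).\tag{7}$$

*Here $C_1\ge1$ is universal.*

*Proof.* If $k=0$, then $L\subset B$, and we take $E=\{0\}$. Otherwise $k\ge\log2$.

*Step 1: doubling.* Let $X\subset2L$ be maximal with all nonzero differences outside $L+B$. Let $S_0$ be maximal 1-separated in $L/2$. Then $X+S_0$ consists of $|X||S_0|$ points of $\frac52L$ and is 1-separated. Since $\frac52L\subset5S_0+5(L\cap B)$, we get $|X|\le e^k$.

Thus $\mathcal N(2L',L'+B_F)\le e^k$ for every projection $L'=\pi_FL$. This has three consequences.

(a) $\mathcal N(L',2B)\le e^{jk}\mathcal N(L',(2^j+1)B)$. This follows by iterating $\mathcal N(L',\frac{\rho+1}2B)\le e^k\mathcal N(L',\rho B)$.

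(b) $\mathcal M(L'\cap RB,8)\le e^{Ck\log R}$ for $R\ge2$. Indeed, add an 8-separated subset of $L'\cap RB$ to a maximal $(2R+8)$-separated subset of $L'$. The sums are distinct and 8-separated in $2L'$, so there are at most $\mathcal N(L',2B)$ of them. Now use (a).

(c) If $\mathcal N(2B_F,L')\le e^h$, then $\dim F\le4(k+h)$. Indeed, $\mathcal N(2L',\frac32L')\le e^{k+h}$, and volume gives $(4/3)^{\dim F}\le e^{k+h}$.

*Step 2: a first subspace.* Put $q=\lfloor4k\rfloor+1$. We claim that $L\subset E_0+2qB$ for some $E_0$ of dimension at most $4k$. This is trivial if the ambient dimension is below $q$.

Otherwise choose $q$ vectors of $L$ spanning a parallelepiped of maximal $q$-volume. Let $F$ be their span and $r$ the smallest height of the parallelepiped. By maximality, $L$ lies within $r$ of the span $E_0$ of the corresponding base. In this basis, each coefficient of $x\in F$ has absolute value at most $\|x\|/r$, so $(r/q)B_F\subset L$. By (c), $r<2q$.

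*Step 3: halving the distance.* Let $S$ be maximal 8-separated in $L$. Suppose that a nonempty $S'\subset S$ lies in a translate of $E+RB$, where $\dim E\le8k$ and $R$ exceeds a large universal $R_*$. We show that a fraction at least $\frac18\exp(-kR^{-1/20})$ of $S'$ lies in a translate of $E'+\frac R2B$, with $\dim E'\le8k$.

Fix $y_0\in S'$ and $t=R^{1/16}$. The points $\pi_{E^\perp}(y-y_0)/16$, $y\in S'$, lie in $\frac18(\pi_{E^\perp}L\cap RB)$. By (b), Lemma 1 applies with $m=Ck\log R$. So a fraction $\frac18e^{-Cm/t}$ of $S'$ lies within $CR^{5/8}$ of $y_0+E_1$, where $E_1\supset E$ has dimension $n\le Ck\log R$.

Apply (F1) to $\pi_{E_1}L$, and let $E'$ be spanned by the semiaxes of $\mathcal E$ of length at least $2t$. Then $\mathcal N(2B_{E'},\pi_{E'}L)\le e^{Cn/t}$. By (c), $\dim E'\le4(k+Cn/t)\le8k$.

Also, $\pi_{E_1}L$ is covered by $e^{Cn/t}$ translates of $E'+2t^2B$. Keep the points that project into the most popular translate. They lie within $CR^{5/8}+2t^2\le R/2$ of a translate of $E'$. For large $R_*$, the retained fraction is as claimed.

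*Step 4: conclusion.* Iterate Step 3 from $R=2q$. There are $O(\log q)$ rounds, and the values $R^{-1/20}$ have bounded sum. We obtain $S'$ in a translate of $E+R_*B$, with $|S'|\ge e^{-Ck}|S|$ and $\dim E\le8k$.

Suppose that the points of $X\subset L$ have projections to $E^\perp$ more than $2R_*+8$ apart. Then $X+S'$ is 8-separated in $2L$, and (a) gives

$$|X||S'|\le\mathcal N(L,2B)\le e^{3k}|S|.$$

Hence $\mathcal N(\pi_{E^\perp}L,CB)\le e^{Ck}$.

Finally apply (F1) to $\pi_EL$ with $t=1$. Let $Q$ scale each axis of $\mathcal E$ by the larger of 1 and its semiaxis length, and let it be the identity on $E^\perp$. Since $QB$ contains both $\mathcal E$ and $B$, the first bound in Eq. (7) holds. Replace $E$ by the span of the semiaxes of length at least 1. Then $QB_E=\pi_E\mathcal E$ is covered by $e^{Ck}$ translates of $\pi_EL$, which gives the second bound. □

Let $\mathcal P(L)$ be the largest size of a subset of $B$ in which distinct points satisfy $h_L(x-x')>1$.

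**Lemma 3.** *In the setting of Lemma 2, $\mathcal P(cL)\le e^{Ck}\det Q$. For every $j\ge0$ there is $\lambda_j$, depending only on $j$, with $\mathcal P(\lambda_jL)\ge e^{jk}\det Q$.*

*Proof.* Applying (F2) to $(C_1Q)^{-1}L$ gives $\mathcal N(Q^{-1}B,CL^\circ)\le e^{Ck}$. Volume in $E$ gives $\mathcal N(B,2Q^{-1}B)\le3^{\dim E}\det Q$. Composing these coverings proves the first claim.

The polar of $\pi_EL$ in $E$ is $L^\circ\cap E$. By (F3) and Eq. (7),

$$\mathcal P(L)\ge\frac{\operatorname{vol}(B_E)}{\operatorname{vol}(L^\circ\cap E)}\ge e^{-Ck}\det Q.$$

Now let $L_0=10(L\cap B)$, so that $\mathcal N(L_0,B)\ge e^k$. By (F2), there is $X\subset B$ with $|X|\ge e^{k/\beta}$ and $h_{L_0}(x-x')>1/\alpha$ for $x\ne x'$.

Let $S$ attain $\mathcal P(\lambda L)$, where $\lambda\ge1$, and consider $X+S/(40\alpha)\subset2B$. Sums with different $X$-terms are more than $1/(2\alpha)$ apart in $h_{L_0}$, hence more than $1/(20\alpha)$ apart in $h_L$. Sums with the same $X$-term are more than $1/(40\alpha\lambda)$ apart in $h_L$. Therefore $\mathcal P(80\alpha\lambda L)\ge e^{k/\beta}\mathcal P(\lambda L)$. Iterating proves the second claim. □

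**Lemma 4.** *For every body $L$, there are a positive definite $Q$ and a set $Z\subset CB$ such that $QZ\subset CL$, $|Z|^2\ge\mathcal P(L)$, and $\|z-z'\|_Q>1$ for distinct $z,z'\in Z$.*

*Proof.* By rescaling $L$, it suffices to obtain $|Z|^2\ge\mathcal P(cL)$, with $c$ from Lemma 3. Take $k,E,Q$ from Lemma 2, and put $n=\dim E$ and $W=L\cap QB$. Let $s(\lambda)$ be the largest size of a subset of $\lambda W$ that is 1-separated in $\|\cdot\|_{Q^{-1}}$.

By Eq. (7), $L$ is covered by $e^{Ck}$ translates of $2C_1W$, so $\operatorname{vol}(\pi_EW)\ge e^{-Ck}\det Q\operatorname{vol}(B_E)$. The unit ball of $\|\cdot\|_{Q^{-1}}$ projects to a set of volume $\sqrt{\det Q}\operatorname{vol}(B_E)$. Thus

$$s(\lambda)\ge\lambda^ne^{-Ck}\sqrt{\det Q}.\tag{8}$$

Take $e^k$ points of $5(L\cap B)$ that are 1-separated, and cover their projections to $E$ by $41^n$ balls of radius $1/4$. One ball yields a subset $X$ with $|X|\ge e^k41^{-n}$ whose projections to $E^\perp$ are more than $1/2$ apart.

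We have $\|\pi_{E^\perp}\xi\|\le\|\xi\|_{Q^{-1}}\le\|\xi\|$. So if $S$ attains $s(\lambda)$ with $\lambda\ge1$, the sums in $21S+2X\subset31\lambda W$ are distinct and 1-separated in $\|\cdot\|_{Q^{-1}}$. Hence $s(31\lambda)\ge e^k41^{-n}s(\lambda)$.

Apply this $j$ times, starting from Eq. (8) at $\lambda=41^j$:

$$s\big((31\cdot41)^j\big)\ge e^{(j-C)k}\sqrt{\det Q}.$$

For a large universal $j$, Lemma 3 shows that the right side is at least $\sqrt{\mathcal P(cL)}$. Let $Z$ be the image under $Q^{-1}$ of a set attaining the left side. □

**Lemma 5.** *Let $Y\subset\mathbb R^n$, $n\ge1$, be a body with $B\subset Y\subset RB$. For $1\le i\le N$, let $s_i\in\mathbb R$, $u_i\in B$, $\tau_i>0$ and $\zeta_i\in Y$ satisfy*

$$m_{ij}:=\tau_i(s_i-s_j)+\zeta_i^T(u_i-u_j)\ge1\qquad(i\ne j).$$

*If the $\tau_i$ take at most $J$ values, then $N^2\le C^n\min\{J,R\}\operatorname{vol}(Y)/\operatorname{vol}(B)$.*

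*Proof.* Put

$$D_i=\operatorname{conv}\big(\{0\}\cup\{(u_j-u_i)/m_{ij}:j\ne i\}\big),\qquad T_i=D_i-D_i+Y^\circ.$$

First consider $U_i=u_i+\frac14D_i+\frac18Y^\circ\subset2B$. Define affine functions $g_l(s,u)=\tau_l(s_l-s)+\zeta_l^T(u_l-u)$.

A point $u\in U_i$ is a convex combination of the $u_l$, plus an element of $\frac18Y^\circ$. The weights for $l\ne i$ are $p_l/(4m_{il})$ with $p_l\ge0$ and $\sum p_l\le1$, so the weight of $i$ is at least $3/4$. Let $s$ be the same combination of the $s_l$. Then

$$g_i(s,u)\le3/8,\qquad g_j(s,u)\ge5/8\quad(j\ne i).$$

Suppose that $u$ also lies in $U_j$, with corresponding value $s'$. Comparing values of $g_i$ gives $s>s'$, and comparing values of $g_j$ gives $s'>s$. Hence the $U_i$ are disjoint. Since $U_i-U_i=T_i/4$, (F3) gives

$$\sum_i\operatorname{vol}(T_i)\le32^n\operatorname{vol}(B).\tag{9}$$

Next consider $V_i=\zeta_i+\frac12T_i^\circ\subset\frac32Y$. Every $\zeta\in V_i$ satisfies

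$$\tau_i(s_i-s_j)+\zeta^T(u_i-u_j)\ge m_{ij}/2\ge1/2.$$

If $\zeta\in V_i\cap V_j$, adding the two inequalities shows that $\tau_i\ne\tau_j$. If moreover $s_i\le s_j$, then $\zeta^T(u_i-u_j)\ge1/2$. All numbers $\zeta^Tu_l$ lie in $[-\frac32R,\frac32R]$, so a point belongs to at most $\min\{J,7R\}$ of the $V_i$. Thus

$$\sum_i\operatorname{vol}(T_i^\circ)\le3^n\min\{J,7R\}\operatorname{vol}(Y).\tag{10}$$

By Cauchy–Schwarz and (F3), the product of the left sides of Eqs. (9) and (10) is at least $N^2c^n\operatorname{vol}(B)^2$. □

## C Proof of Theorem 1

*Proof.* Use $a_1,a_2,\Lambda,H$ from Sec. 3. Put

$$L_\varepsilon=\{y:w(y)\le\varepsilon\},\qquad L=L_\varepsilon\cap H,\qquad\Pi=[-a_1,a_1]v_1+[-a_2,a_2]v_2+L.$$

We have $L_\varepsilon\subset a_1B$ and $L_\varepsilon\cap v_1^\perp\subset a_2B$. Removing the $v_1$-component of a vector at most doubles its width, and so does subsequently removing its $v_2$-component. Hence $\frac13\Pi\subset L_\varepsilon\subset4\Pi$.

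*Small budgets.* Normalize keys to have width $\varepsilon$, and put $x_i=\delta_i/\varepsilon$. Write $\phi_i=(\tau_i,\zeta_i)$ and $x_i=(s_i,u_i)$ in $\mathbb Rv_1\oplus v_1^\perp$. Eq. (1) gives

$$\tau_i(s_i-s_j)+\zeta_i^T(u_i-u_j)>1,\qquad\zeta_i\in2(L_\varepsilon\cap v_1^\perp).\tag{11}$$

Among three users, two have $\tau$ of the same sign, counting zero as positive. For one ordering of these two, the first term is nonpositive, so $1<4a_2$. This proves the last assertion. From now on, $a_2\ge1$.

*Centralized capacity.* By hyperplane separation, $N_{\rm cen}(\varepsilon)=\mathcal P(L_\varepsilon)$. We claim that for $\lambda\ge1$,

$$N_{\rm cen}(6\lambda\varepsilon)\ge\lambda^2a_1a_2\mathcal P(\lambda L),\qquad N_{\rm cen}(\varepsilon)\le625\,a_1a_2\mathcal P(12L).\tag{12}$$

For the first bound, take the product of packings for the three factors of $\lambda\Pi$, which lies in $2B$. For the second, divide the $v_j$-coordinate into at most $25a_j$ intervals of length at most $1/(12a_j)$. Two points in one cell with $h_{4\Pi}(x-x')>1$ have $H$-components more than $1/12$ apart in $h_L$.

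*Lower bound.* Lemma 4, applied to $L$, gives Eq. (3). Since $Qz\in CL\subset Ca_2B$, we have $\|z\|_Q^2\le Ca_2$. Also $a_2e^\Lambda\le ea_1$. The vectors of Eq. (4) therefore satisfy $\|x_{t,z}\|\le C$ and $w(\phi_{t,z})\le C\varepsilon$.

Both terms in Eq. (5) are nonnegative. If $z\ne z'$, the first exceeds $1/2$. If $t\ne t'$, then $|s|\ge\sqrt{\Lambda/a_2}$. Since $e^{-s}-1+s\ge\min\{s^2,1\}/3$ and $\Lambda\le a_2$, the second term is then at least $1/3$.

The perturbations of Sec. 3 thus satisfy Eq. (1) for a large universal $C'$. There are at least $\sqrt{a_2\Lambda}\,|Z|$ pairs and at least two, and one is reserved. Hence

$$a_2\Lambda\,\mathcal P(L)\le4N_{\rm dec}(C\varepsilon)^2.\tag{13}$$

By Eq. (12), $\Psi(\varepsilon)^2\le625\,a_2\Lambda\mathcal P(12L)$. Apply Eq. (13) at budget $2500\varepsilon$. This multiplies $a_2$ and $L$ by 2500 and does not decrease $\Lambda$, so $\Psi(\varepsilon)\le N_{\rm dec}(C\varepsilon)$.

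*Upper bound.* Take $N$ users satisfying Eq. (1), and put $m=4C_1+3$. The vectors $x_i=\delta_i/\varepsilon\in B$ and $y_i=m\varepsilon\phi_i/w(\phi_i)\in4m\Pi$ satisfy $y_i^T(x_i-x_j)>m$.

Apply Lemma 2 to $4mL$, obtaining $k,E,Q$. Keep a fraction $e^{-Ck}$ of the users whose keys have $H$-components in $\xi+2C_1QB$, where $\xi\in4mL$ is one such component. Modify each retained key in three steps.

1. Move it by at most $2C_1$, so that its $H$-component lies in $\xi+2C_1QB_E$.
2. Move its $v_1$-coordinate by at most 1, so that this coordinate has absolute value at least 1.
3. Multiply it by a factor in $[1,2)$, so that $\tau_i:=\max\{|y_i^Tv_1|,|y_i^Tv_2|\}$ is a power of two.

Since $\|x_i-x_j\|\le2$, we still have $y_i^T(x_i-x_j)\ge1$. For $j=1,2$, the $v_j$-coordinates are now bounded by $\bar a_j=8ma_j$. With $E_1=E+\mathbb R\xi$, the $H$-components lie in

$$Y=E_1\cap\big(2[-\xi,\xi]+4C_1QB\big)\cap(\bar a_2+4C_1)B.$$

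This body contains $B_{E_1}$. The segment $[-\xi,\xi]$ lies in $4mL$, so by Eq. (7), $Y$ is covered by $e^{Ck}$ translates of $12C_1QB_{E_1}$. Hence $\operatorname{vol}(Y)/\operatorname{vol}(B_{E_1})\le Ce^{Ck}\det Q$.

Project the $x_i$ onto $\operatorname{span}(v_1,v_2)+E_1$. Split the users into four groups, according to which coordinate attains $\tau_i$ and with which sign. In each group, use that signed coordinate as the distinguished coordinate of Lemma 5. The rest of the key lies in $[-t,t]\times Y$, where $t=\min\{\tau_i,\bar a_2\}\ge1$. This set has dimension at most $8k+2$.

For each fixed $\tau\le\bar a_2$, Lemma 5 with $J=1$ bounds the number of users by $Ce^{Ck}\sqrt{\tau\det Q}$. These bounds form a geometric series with sum at most $Ce^{Ck}\sqrt{a_2\det Q}$.

The users with $\tau_i>\bar a_2$ are treated together. Lemma 5 applies with $J\le1+\log_2(a_1/a_2)$ and $R\le Ca_2$, and bounds their number by $Ce^{Ck}\sqrt{a_2\Lambda\det Q}$.

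Restoring the discarded fraction and using Lemma 3, we obtain

$$N^2\le Ce^{Ck}a_2\Lambda\det Q\le Ca_2\Lambda\,\mathcal P(CL).$$

By Eq. (12), $\Psi(6\lambda\varepsilon)^2\ge\frac\lambda6a_2\Lambda\mathcal P(\lambda L)$. This is at least $N^2$ for all $\lambda$ above a universal constant. □

## D Proof of Proposition 2

*Proof.* If $d\le3$, then $N_{\rm cen}\le(3a_1)^3$ and the claim is trivial. Otherwise fix $x_*\in K$. Let $v$ be a unit vector of least width in $\{x_*,u\}^\perp$, and put

$$a=\varepsilon/w(v)\le a_1,\qquad H'=\{x_*,u,v\}^\perp,\qquad L'=L_\varepsilon\cap H'\subset aB.$$

We first show that $N_{\rm cen}(\varepsilon)\le(10a_1)^3\mathcal P(4L')$. Divide a set attaining $\mathcal P(L_\varepsilon)$ into at most $\mathcal P(4L')$ cells, each with a member $x_0$ such that $h_{L'}(x-x_0)\le1/4$ throughout the cell. By Hahn–Banach, $x-x_0$ is within $1/4$ of a point of $H'^\perp$ in the norm $h_{L_\varepsilon}$. These points are $1/2$-separated and have norm at most $2a_1+1/4$. Since $\dim H'^\perp\le3$, a cell has at most $(10a_1)^3$ members.

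Apply Lemma 4 to $4L'$. If $|Z|=1$, the proposition follows. Otherwise $1<\|z-z'\|_Q^2\le Ca$, so $a\ge c$. Since also $\|z\|_Q^2\le Ca$, a fraction $c/a_1$ of $Z$ has $\|z\|_Q^2\in[b,b+1/8]$ for some $0\le b\le Ca$. For these $z$, put

$$x_z=z+v,\qquad y_z=Qz-(b-\tfrac14)v.$$

Then $y_z^Tx_z\ge1/4$, $y_z^Tx_{z'}<0$ for $z'\ne z$, and $w(y_z)\le C_2\varepsilon$ with $C_2$ universal. Since $y_z\perp x_*$, we have $|y_z^Tx|\le C_2\varepsilon$ on $K$.

The key $\phi_z=y_z+2C_2\varepsilon u$ therefore takes values in $[-3C_2\kappa\varepsilon,-C_2\varepsilon]$ on $K$. Set $\delta_z=13C_2\kappa\varepsilon x_z$. Since every $x_z$ is orthogonal to $u$, the key $\phi_z$ is positive on $K+\delta_z$ and negative on $K$ and on every other $K+\delta_{z'}$. The number of users is at least $c|Z|/a_1\ge c\,a_1^{-5/2}\sqrt{N_{\rm cen}(\varepsilon)}$. □

## E Proof of Theorem 2

*Proof of (i).* Put $L_1=L_\varepsilon\cap v_1^\perp\subset a_2B$ and $q=\log N_{\rm par}(16\varepsilon)$. We claim that

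$$\mathcal M(L_1\cap rB,\sqrt r)\le e^q\qquad(r\ge1).\tag{14}$$

It suffices to consider $r\le a_2$. For $z$ in a $\sqrt r$-separated subset of $L_1\cap rB$, take $\phi=rv_1+z$ and $\delta=16\varepsilon\phi/\|\phi\|$. Then $w(\phi)\le2\varepsilon$ and $r\le\|\phi\|\le\sqrt2r$.

The triangle formed by the origin and two keys has base $\|z-z'\|$ and height at least $r$. The angle $\vartheta$ between the keys thus satisfies $\sin\vartheta>1/(2\sqrt r)$, and

$$\phi^T(\delta-\delta')\ge16\varepsilon r(1-\cos\vartheta)\ge8\varepsilon r\sin^2\vartheta>2\varepsilon.$$

Also $\phi^T\delta>2\varepsilon$. This proves Eq. (14). Applied to the segment $[-a_2,a_2]v_2$, it gives $e^q\ge2\sqrt{a_2}$.

Let $r_j=2^{2^j}$ for $j\ge0$. Passing through nets at these scales gives

$$\log\mathcal M(L_1/2,2)\le\sum_{j\ge0}\log\mathcal M(L_1\cap r_{j+1}B,r_j).$$

By Eq. (14) and volume, the $j$th term is at most $\min\{q,2d\,2^j\}$. It vanishes when $2^j\ge3q$, because then $r_j\ge2a_2$. The terms with $2^j\le q/d$ sum to at most $4q$, and $O(\log d)$ terms remain. Hence

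$$\log\mathcal M(L_1,4)\le Cq\log d.\tag{15}$$

Now take any collection satisfying Eq. (11). Group its users by the sign of $\tau_i$ and by a nearest point $\zeta$ to $\zeta_i$ in a maximal $1/4$-separated subset of $2L_1$. For two users in a group, one ordering gives $\zeta^T(u_i-u_j)>1/2$. Since $|\zeta^Tu_i|\le2a_2$, a group has at most $9a_2$ members. Therefore

$$N_{\rm dec}(\varepsilon)\le18a_2\,\mathcal M(32L_1,4).$$

Eq. (15) and the bound $e^q\ge2\sqrt{a_2}$, both applied at budget $32\varepsilon$, finish the proof. □

*Proof of (ii).* Implicit constants here may depend on $d$ and $\varepsilon$. Put $\sigma_l=\lambda^{-1/l}$, so that $w(\phi)=\sum_l\sigma_l|\phi_{(l)}|$, where $\phi_{(l)}$ is the $l$th coordinate. Then $w_1=1/\lambda$, $w_2=\lambda^{-1/2}$ and $\Lambda=\Theta(\log\lambda)$. By volume, $N_{\rm cen}=\Theta(\prod_l\sigma_l^{-1})$. Theorem 1 gives $N_{\rm dec}=\lambda^{\eta_d+o(1)}$.

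For unit keys with $\delta_i=\gamma_i\phi_i$, adding Eq. (1) for $(i,j)$ and $(j,i)$ gives

$$\varepsilon\|\phi_i-\phi_j\|^2>w(\phi_i)+w(\phi_j).$$

Divide the widths, which lie in $[1/\lambda,d]$, into $O(\log\lambda)$ intervals $[s,2s]$. The keys in one class are $\sqrt{2s/\varepsilon}$-separated and satisfy $|\phi_{(l)}|\le\min\{1,2s/\sigma_l\}$. Counting grid cells bounds their number by

$$O\Big(\prod_{l=1}^d\big(1+s^{-1/2}\min\{1,s/\sigma_l\}\big)\Big).$$

This is $O(1)$ if $s\ge1$. If $s<1$, the factors with $\sigma_l\ge\sqrt s$ are at most 2. There are at most $\log\lambda/\log(s^{-1/2})$ other factors, each at most $2s^{-1/2}$. The product is therefore $O(\lambda)$, and $N_{\rm par}=O(\lambda\log\lambda)$. □
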